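# Lifelong Learning with a Growing Action Set and Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose action set keeps growing can retain what it learned about its old actions, or it can start over. We determine how much it has to retain. Consider an episodic tabular MDP with $S$ states, in which $A$ actions are released in $k$ stages over $T\ge A$ episodes. For an agent that carries $M$ bits between episodes, we show that the minimax regret against the best currently available policy is

$$\sqrt{AT}+\min\Big\{\sqrt{kAT/M},\ (A/M)^{1/3}T^{2/3}\Big\},$$

up to factors polynomial in $S$ and $\log T$. This holds for every $k$ and every $M$ above a threshold polynomial in $S$ and $\log T$, provided $S$ is at least a constant times $\log A$. Up to the same factors, an agent with memory at that threshold cannot beat restarting from scratch, and $\min\{k,\sqrt{T/A}\}$ bits are necessary and sufficient for regret $\sqrt{AT}$. If the actions arrive in random order, the threshold amount already suffices.

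## 1 Introduction

Deployed decision-making systems keep acquiring options. Catalogues gain products, clinics gain treatments, and software agents gain tools. Chandak et al. (2020) modeled this with the *lifelong MDP*, and asked whether an agent should adapt after each addition or learn again from scratch. They proposed a policy whose decision-making component has a size independent of the number of actions. Its decoder still gains parameters with every new action, as does a Q-table. This raises the question that we study: *how much must an agent remember about its old actions in order to benefit from not starting over?*

In a bandit, an action that has been beaten stays beaten and can be forgotten. In an MDP, a new action can raise the value of a later state, and so revive an old action that leads there. The agent must then either recall what it knew about the old action or pay to measure it again.

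We characterize this trade-off for episodic tabular problems, up to factors polynomial in the number of states and in $\log T$.

- We prove a regret lower bound for every agent with $M$ bits of memory. It uses only two steps per episode and $O(\log A)$ states.
- We give a polynomial-time algorithm that matches it for every memory size above a polynomial threshold. The algorithm mainly stores the value functions against which actions were tested, and keeps statistics for only a few actions.
- We show that the penalty for small memory disappears when actions arrive in random order, for example as independent draws from an unknown distribution.

## 2 Related Works

Changing action sets have been studied by Boutilier et al. (2018) and Chandak et al. (2020). Chen and Zhang (2026) prove regret bounds for MDPs with varying action sets, and Zheng, Xu, and Yang (2026) treat bandits with arriving arms. Our concern is the effect of a memory limit in such problems. The standard memory-efficient methods for fixed action sets keep statistics for every state–action pair (Jin et al. 2018; Li et al. 2021).

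Stochastic bandits can be learned with a constant number of words (Liau et al. 2018). Memory becomes costly when adaptivity is also limited (Huang et al. 2026), in prediction with experts (Srinivas et al. 2022), and in continual classification (Chen, Papadimitriou, and Peng 2022). In our setting the agent is fully adaptive, no reward or transition ever changes, and every old action remains playable.

The closest work is by Papadimitriou and Peng (2023), who study the running time of planning in a known, changing MDP. They show that insertions of actions are much easier than general changes, because values only increase. We use the same monotonicity. We also borrow their device of an action that leads to a random member of a set of states. Our results concern unknown MDPs, regret, and memory.

Several other ingredients have known sources. Combining a direct-product bound with a union bound over memory contents follows Borodin and Cook (1982). Rewarding a visit to one target state comes from reward-free exploration (Jin et al. 2020). Estimating differences of value functions is the idea behind variance reduction (Sidford et al. 2018), which normally stores a reference estimate for every action. The random-order result uses multi-scale restarts in the manner of Wei and Luo (2021), and backwards analysis (Seidel 1993).

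## 3 Lifelong Markov Decision Process with Bounded Memory

We use a finite-horizon version of the lifelong MDP (L-MDP). The state set $\mathcal S$ has $S$ elements in total and is divided into $H$ layers. Every episode starts at $s_1$, the only state of the first layer.

Playing action $a$ in state $s$ produces an *outcome* $(r,s')$ from a fixed unknown distribution. The state $s'$ lies in the next layer, or is terminal after layer $H$. All value functions are zero at the terminal state. We take $r\in\{0,1\}$, since rewards in $[0,1]$ reduce to this case by randomized rounding.

Actions are numbered in order of arrival. In episode $t$, actions $1,\dots,A_t$ are available in every state, where $1\le A_1\le\dots\le A_T\le A$. The schedule is fixed in advance. A *stage* is a maximal interval on which $A_t$ is constant, and there are at most $k$ stages. Throughout, $2\le A\le T$ and $1\le k\le A$.

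An *$M$-bit agent* knows the layers and the parameters $A,T,k,M$. In episode $t$ it is told $t$ and $A_t$. It may randomize and compute freely, but it carries only $M$ bits from one episode to the next. Let $v_t$ be the optimal expected return using the actions available in episode $t$. The regret is

$$\mathrm{Reg}=\sum_{t=1}^T v_t-\mathbf E[\text{total reward}].$$

Let $L=\lceil 20\ln(2SAT)\rceil$. We write $X\lesssim Y$ if $X\le (SL)^{C}Y$ for an absolute constant $C$. The rate that we study is

$$\mathcal R(M)=\sqrt{AT}+\min\Big\{\sqrt{kAT/M},\ (A/M)^{1/3}T^{2/3}\Big\}.$$

## 4 Curse of Changing Action Sets

New actions can only improve the optimal policy. *Can they nevertheless force an agent to learn the same facts repeatedly?*

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $M\ge1$ and every $M$-bit agent, some L-MDP with $H\le2$, $O(\log A)$ states, at most $A$ actions and at most $k$ stages has $\mathrm{Reg}\ge c\,\mathcal R(M)$.*

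*Proof.* See Appendix B. ∎

In the construction, the old actions form $4M$ groups, each hiding one slightly better action. Each new action makes a different group worth using, and the groups recur cyclically. The agent cannot remember all the winners, so it must search again in every cycle.

The bound holds even if the agent knows the schedule and all transition probabilities. Each action in the construction is described by $O(\log A)$ numbers, on which rewards and transitions depend linearly. Hidden smooth structure of that dimension therefore does not remove the obstacle.

## 5 Learning with Bounded Memory

Theorem 1 leaves room for an agent to reuse its measurements over about $M$ stages. In a general MDP, it cannot know which old actions will matter next. The bound is attainable nonetheless.

**Theorem 2.** *There is a threshold $M_0=(SL)^{O(1)}$ such that, for every $M\ge M_0$, some $M$-bit agent has $\mathrm{Reg}\lesssim\mathcal R(M)$ in every L-MDP. Its time per episode is polynomial in $S$, $L$ and $M$.*

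*Proof.* See Appendix C. ∎

**Corollary 1.** *Consider L-MDPs with at most $S$ states, where $S\ge C\log A$ for a large absolute constant $C$. Up to factors $(SL)^{O(1)}$:*

1. *The minimax regret is $\mathcal R(M)$ for every $M\ge M_0$.*
2. *For $M=M_0$, it is $\min\{\sqrt{kAT},\,A^{1/3}T^{2/3}\}$. This is attained by grouping arrivals into batches and restarting from scratch after each batch.*
3. *Regret $\sqrt{AT}$ requires $\min\{k,\sqrt{T/A}\}$ bits, and that many suffice. This quantity is at most $T^{1/3}$, whatever the number of actions.*

*Proof.* See Appendix C. ∎

For example, take $A=k=T^{1/4}$ and logarithmically many states. Up to logarithmic factors, the minimax regret is $T^{5/8}$ with ample memory and $T^{3/4}$ with $M_0$ bits.

## 6 Algorithm

The algorithm has two parameters: an integer $m\ge1$, which controls memory, and a power of two $\lambda\in[1/(8T),1/2]$. Let $\mathcal D=\{1,\frac12,\dots,\lambda\}$, and let $K$ be the power of two in $[5HS,10HS)$.

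**Objectives.** The usual optimistic value estimate jumps up whenever actions arrive and then falls again, which makes old measurements hard to reuse. We instead maintain several estimates that only increase.

Objective $0$ is the original reward. Objective $b=(z,\delta)\in\mathcal S\times\mathcal D$ adds a bonus $K\delta$ for visiting $z$. The agent stores a number $W^0(s)$ and an action $\pi^0(s)$ for every state. For $b=(z,\delta)$, it stores $W^b(s)$ and $\pi^b(s)$ on the layers before that of $z$. On the remaining layers we define

$$W^b(s)=W^0(s)+K\delta\,\mathbf 1\{s=z\},\qquad \pi^b(s)=\pi^0(s).$$

Stored numbers start at $0$, and stored actions start at action $1$. We write $Q^b(s,a)=\mathbf E[r+W^b(s')\mid s,a]$.

**Main loop.** The following procedure starts anew in every stage, keeping all $W^b$ and $\pi^b$.

```
δ(s) ← 1 for every state s
loop
    z ← a maximizer of W^(z,δ(z))(s₁)                       [selection]
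    if δ(z) = λ: follow π^(z,λ) until the stage ends
    δ(z) ← δ(z)/2
    for each s with δ(s) < 1, last layer first:             [pass]
        for each objective b stored at s, starting with b = 0:
            lo ← W^b(s);  hi ← lo + 2K;  a* ← π^b(s)
            while hi − lo > δ(s):
                u ← (lo + hi)/2
                if Probe(s,b,u) returns a witness a:  lo ← u;  a* ← a
                else:  hi ← u
            W^b(s) ← lo;  π^b(s) ← a*
```

**Probes.** A probe tests the available actions at $s$ in numerical order. Each test either *dismisses* its action or declares it a *witness*. The probe stops at the first witness, or when all actions have been dismissed.

Write $\delta=\delta(s)$. The probe's *family* is $(s,b,\delta)$, and its *test function* is

$$f(r,s')=\big(u-r-W^b(s')\big)+\big(\bar u-r-W^0(s')\big),\qquad 
\bar u=\begin{cases}u,&b=0,\\ W^0(s)+2\delta,&b\ne0.\end{cases}$$

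The first term compares the action with the threshold $u$. The second shortens the test when the action is expensive to play.

To sample $(s,a)$, the agent follows $\pi^{(s,2\delta)}$, except that it plays $a$ if it reaches $s$. It repeats this until it obtains an outcome of $(s,a)$.

**Tests.** A test keeps a *record* of outcome counts, with sample size $n$ and empirical distribution $\hat P$. Let

$$\epsilon_n=3\sqrt{SL/n},\qquad \rho_n=2K\epsilon_n,\qquad \mathrm{osc}(\phi)=\max\phi-\min\phi .$$

When a test begins, it draws a tolerance $\xi$ uniformly from $\{0,\frac1T,\dots,\frac{T-1}T\}\cdot\delta/L$. Whenever $n\ge1$, it checks the following rules in order. It takes another sample if $n=0$ or if no rule applies.

- **(W)** Declare a witness if $\hat P\big(r+W^b(s')\big)-\rho_n\ge u$.
- **(D)** Dismiss if $\hat Pf-\rho_n\ge-\delta$.
- **(T)** Dismiss if $(s,a)$ is unmarked and an archived probe of the same family dismissed $a$ using a function $f'$ such that
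$$\hat P(f-f')-\epsilon_n\,\mathrm{osc}(f-f')\ge-\xi .$$

**What is remembered.** For each probe, the *archive* holds its family, its function, and the number of actions that it dismissed. Those actions form a prefix of the action list.

If a test ends with a witness, or is cut off by the end of a stage, its pair $(s,a)$ becomes *marked*. A marked pair keeps its record and extends it in later tests. Every test of an unmarked pair starts from an empty record, which is discarded on dismissal. After each *block* of $m$ stages, the archive, marks and records are erased.

Rule (T) reuses a measurement that the agent no longer has. If an action was dismissed earlier and has become no more attractive, it can be dismissed again. With zero tolerance, a slowly improving action would need a long test every time. With a fixed positive tolerance, errors would accumulate. The random tolerance avoids both problems.

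**Property 1 (Tests are correct).** *There is an event $\mathcal G$, of probability at least $1-1/T$, on which every witness satisfies $Q^b(s,a)\ge u$ and every dismissed action satisfies $\mathbf E[f\mid s,a]\ge-2\delta$.*

**Property 2 (Tests are cheap).** *Fix a block, a family $(s,b,\delta)$ and an action $a$. Suppose that the block has at most $J$ probes. Let $n_1,n_2,\dots$ be the sample sizes of this family's tests of $a$ that begin while $(s,a)$ is unmarked. Then*
$$\mathbf E\Big[\mathbf 1_{\mathcal G}\sum_j\sqrt{n_j}\Big]\lesssim J+1/\delta .$$

**Property 3 (One bonus suffices).** *If the tests so far have been correct, then the selected state $z$ satisfies $W^{(z,\delta(z))}(s_1)\ge v_t$, where $t$ is the current episode.*

*Proofs.* See Appendix C. ∎

Without rule (T), the bound in Property 2 would be $J/\delta$. Replacing this product by a sum gives the dependence on $M$ in Theorem 2.

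## 7 Blessing of Random Arrivals

The construction for Theorem 1 releases its actions in a carefully chosen order. Shuffling the actions removes the difficulty.

**Theorem 3.** *Suppose that the actions of an arbitrary MDP arrive in uniformly random order, with $A_1,\dots,A_T$ fixed in advance. Then some agent with $(SL)^{O(1)}$ bits has regret $\lesssim\sqrt{AT}$, in expectation over the order, for every $k$.*

*Proof.* See Appendix D. ∎

By conditioning on the unordered sample, the theorem also covers actions drawn independently from any one distribution. No smoothness is needed.

## 8 Discussion and Conclusion

In tabular L-MDPs, and up to our polynomial factors, the worst-case advantage of adapting over restarting is determined by memory. The amount needed depends on how often the action set changes, and can be far smaller than the number of actions.

The hidden powers of $S$ and $L$ in our upper bounds are large, and we have not optimized them. The lower bound uses logarithmically many states, so the rate for a fixed constant number of states may differ. We also do not treat removal of actions. Property 2 relies on value estimates that only increase, and removals would break that argument.

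---

# Supplementary Material

## A: Preliminaries

We use the Hoeffding and Azuma inequalities and three further standard facts.

**(A1)** A nonnegative supermartingale that starts at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$. This is Ville's inequality.

**(A2)** For $n$ independent samples from a distribution $P$ on $N$ points,
$$\Pr(\|\hat P-P\|_1>\epsilon)\le2^Ne^{-n\epsilon^2/2}.$$
This follows by applying Hoeffding's inequality to every subset. Moreover, $|\hat P\phi-P\phi|\le\|\hat P-P\|_1\,\mathrm{osc}(\phi)$ for every function $\phi$.

**(A3)** For $2\le A\le T$, every agent has regret $\Omega(\sqrt{AT})$ on some $A$-armed Bernoulli bandit (Auer et al. 2002).

## B: Lower Bound

*Proof of Theorem 1.* Put $k_*=\min\{k,(TM/A)^{1/3}\}$. The second term of $\mathcal R(M)$ equals $\sqrt{k_*AT/M}$. Let $c_1=2^{-38}$ and $C_1=32/c_1$. If $k_*\le C_1M$, the theorem follows from (A3).

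Otherwise, define

$$k'=\lfloor k_*/2\rfloor,\quad q=4M,\quad n=\Big\lfloor\frac A{2q}\Big\rfloor,\quad \ell=\Big\lfloor\frac T{k'}\Big\rfloor,\quad \nu=\Big\lceil\frac{\ell}{c_1n}\Big\rceil,\quad \Delta=\min\Big\{\frac1{\sqrt\nu},\frac1{4k'}\Big\}.$$

Since $A\ge k_*>C_1M$, we have $k'\ge q$ and $n\ge2/c_1$. In particular, $\nu-1\le\ell/2$. Since $k'^3\le TM/A$, both $\nu$ and $k'^2$ are $O\big(TM/(Ak')\big)$. Therefore

$$T\Delta=\Omega\big(\sqrt{k_*AT/M}\big).\tag{1}$$

**The instance.** Choose words $x_1,\dots,x_q\in\{0,1\}^d$ at pairwise Hamming distance at least $d/4$. By Hoeffding's inequality, random words have this property with positive probability for some $d=O(\log q)$.

The second layer is $[d]\times\{0,1\}$. Let $B_i=\{(y,x_i(y)):y\in[d]\}$. Distinct sets $B_i$ share at most three quarters of their elements.

There are $q$ groups of $n$ *old* actions, all available from the start. Group $i$ has a *winner* $Z_i\in[n]$, and $Z$ is uniform on $[n]^q$. At $s_1$, an action of group $i$ leads to a uniform state of $B_i$. Its independent reward has mean $\frac12+\Delta$ if it is the winner, and $\frac12$ otherwise. Old actions pay nothing in the second layer.

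There are $k'$ stages of $\ell$ episodes. Leftover episodes join the last stage and are ignored. Let $i(j)\in[q]$ be congruent to $j$ modulo $q$. Stage $j$ introduces one action. At $s_1$, this action pays nothing and leads to a fixed state. At a second-layer state $s$, its mean reward is

$$4\Delta\big(j-1+\mathbf 1\{s\in B_{i(j)}\}\big)\le1 .$$

The total number of actions is $qn+k'\le A$.

During stage $j$, the newest action is optimal throughout the second layer. At $s_1$, the winner of group $i(j)$ has optimal action value $\frac12+\Delta+4\Delta j$. Its group mates have value $\Delta$ less. Actions in other groups have value at most $\frac12+\Delta+4\Delta(j-\frac14)$, and new actions have value at most $4\Delta j$. Thus every first action other than the current winner costs at least $\Delta$.

**One cycle from a fixed memory state.** Divide the stages into cycles of $q$ consecutive stages, and fix a complete cycle. Call an old action *opened* once it has been played $\nu$ times at $s_1$ within the cycle. Let $E$ be the event that at least $q/2$ winners are opened.

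For a fixed memory state $w$, let $P^w$ be the law of $Z$ and the cycle's history when $Z$ is uniform and the agent starts the cycle from $w$. Define $\tilde P^w$ in the same way, except that each winner has mean $\frac12$ on its first $\nu$ plays at $s_1$.

The two laws differ on at most $\nu q$ rewards. Under $\tilde P^w$, each of these contributes a factor to the likelihood ratio with conditional second moment $1+4\Delta^2$. The whole ratio therefore has second moment at most $e^{4\Delta^2\nu q}\le e^{4q}$. By Cauchy–Schwarz,

$$P^w(E)^2\le e^{4q}\,\tilde P^w(E).\tag{2}$$

At the end of the cycle, declare the remaining old actions opened in a fixed order. Let $R_i$ be the rank of the winner in the opening order of group $i$.

We claim that $R$ is uniform on $[n]^q$ under $\tilde P^w$. Fix the agent's randomness and all outcome noise, including a fair and a biased reward sequence for each old action. Two different values of $Z$ produce the same history up to the first opening of an action that wins under exactly one of them. That group then has different ranks under the two values. So $Z\mapsto R$ is injective, and hence is a bijection of $[n]^q$. This proves the claim.

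At most $\ell q/\nu\le c_1nq$ actions are opened during the cycle. Hence at most $q/4$ opened winners have rank above $4c_1n$. On $E$, at least $q/4$ groups must therefore have $R_i\le4c_1n$. It follows that

$$\tilde P^w(E)\le2^q(4c_1)^{q/4}=2^{-8q}.$$

As $e^4<2^6$, inequality (2) gives $P^w(E)\le2^{-q}$.

**Arbitrary memory.** The actual memory state at the start of the cycle may depend on $Z$. Even so,

$$\Pr(E)=\sum_w\mathbf E_Z\big[\Pr(w\mid Z)\,P^w(E\mid Z)\big]\le\sum_wP^w(E)\le2^{M-q}\le\tfrac12 .$$

Outside $E$, at least $q/2$ stages of the cycle play their winner at most $\ell/2$ times. The cycle's expected regret is therefore at least $q\ell\Delta/8$.

There are at least $k'/(2q)$ complete cycles, and $k'\ell\ge T/2$. So the regret averaged over $Z$ is at least $T\Delta/32$, and some fixed $Z$ attains this. Taking the worse of this instance and the one in (A3), and using (1), proves the theorem. ∎

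## C: Analysis of the Algorithm

Draw the test samples of each pair $(s,a)$ in advance. Every record is a consecutive window of this sequence. Let $\mathcal E$ be the event that every window, of any length $n$, among the first $T$ samples of every pair has $\|\hat P-P\|_1\le\epsilon_n$. By (A2),

$$\Pr(\mathcal E^c)\le SAT^2e^{-L}\le1/(2T).$$

Stored numbers never decrease. On $\mathcal E$, every stored entry satisfies

$$W^b(s)\le Q^b(s,\pi^b(s)).\tag{3}$$

We check this by induction over time. It holds initially. While it holds, backward induction gives $W^0\le V^*\le H$ and $W^b,Q^b\le H+K$, where $V^*$ is the current optimal value function. Both $f$ and $r+W^b(s')$ then have oscillation at most $2K$, so their empirical means are accurate to within $\rho_n$.

Rule (W) therefore implies $Q^b(s,a)\ge u$, and so the next update satisfies (3). For all other entries, an update can only increase the right side of (3).

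Write $\kappa=\delta/L$. For $x\ge0$, the tolerance satisfies

$$\Pr(\xi\ge x)\le e^{-x/\kappa},\qquad \Pr(\xi<x)\le x/\kappa+1/T.\tag{4}$$

### Proof of Property 1

Witnesses were treated above. On $\mathcal E$, rule (D) implies $\mathbf E[f\mid s,a]\ge-\delta$. It remains to treat rule (T).

Fix a block, a family and an action. Number the tests that begin while the pair is unmarked by $j=1,2,\dots$. All but possibly the last end in dismissal. Define

$$g_j=\mathbf E[f_j\mid s,a],\qquad \mu_j=\min\{-\delta,g_1,\dots,g_j\},\qquad x_j=\mu_{j-1}-\mu_j,$$

with $\mu_0=-\delta$. These quantities are determined before $\xi_j$ is drawn. By (4),

$$Y_j=\prod_{i\le j}e^{x_i/\kappa}\,\mathbf 1\{\xi_i\ge x_i\}$$

is a nonnegative supermartingale.

On $\mathcal E$, dismissal in test $j$ implies $\xi_j\ge x_j$. Indeed, rule (D) gives $x_j=0$, and rule (T) gives $g_j\ge g_i-\xi_j\ge\mu_{j-1}-\xi_j$ for some $i<j$. After $j$ dismissals we therefore have $Y_j=e^{(-\delta-\mu_j)/\kappa}$. If $Y_j\le e^L$, then

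$$g_j\ge\mu_j\ge-\delta-\kappa L=-2\delta .$$

Let $\mathcal G$ be the event that $\mathcal E$ holds and none of these supermartingales exceeds $e^L$. There are at most $T$ blocks, $2S^2L^2$ families and $A$ actions. By (A1) and a union bound, $\Pr(\mathcal G^c)\le1/T$. ∎

### Proof of Property 2

Keep the preceding notation, and define $\tau_j=\sum_{i=2}^j\mathrm{osc}(f_i-f_{i-1})$. Up to an additive constant, $f_i-f_{i-1}$ is minus the increase in $W^b+W^0$ between the two tests. This function is nondecreasing at every state, and on $\mathcal G$ it lies in $[0,2K]$. Hence, on $\mathcal G$,

$$\tau_j\le2KS,\qquad \mathrm{osc}(f_j-f_i)\le\tau_j-\tau_i\quad(i<j).\tag{5}$$

Fix $n\ge1$. We count the tests with $n_j>n$ by a discrete version of Riesz's rising sun argument. Put $y_j=g_j-2\epsilon_n\tau_j$.

Suppose that $\mathcal G$ holds and $n_j>n$, so that no rule applied at sample size $n$. The failure of (D) gives $g_j<-\delta+4K\epsilon_n$. The failure of (T) gives

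$$g_j-g_i+\xi_j<2\epsilon_n(\tau_j-\tau_i)\quad\text{for every }i<j.$$

Since $\xi_j\le\delta$, these inequalities imply

$$y_j+\xi_j<\min\{4K\epsilon_n,y_1,\dots,y_{j-1}\}.\tag{6}$$

If test $j$ ends in dismissal, then Property 1 and (5) give $y_j\ge y_*$, where $y_*=-2\delta-4KS\epsilon_n$. Define

$$w_j=\max\big\{y_*,\ \min\{4K\epsilon_n,y_1,\dots,y_j\}\big\},\qquad w_0=4K\epsilon_n.$$

For a dismissed test with $n_j>n$, inequality (6) gives $\xi_j<w_{j-1}-w_j$.

The decrements $w_{j-1}-w_j$ are nonnegative, and each is determined before $\xi_j$ is drawn. On every sample path, their sum is at most $w_0-y_*$. Applying (4), and allowing for one final test that is not dismissed, we obtain

$$\mathbf E\big[\mathbf 1_{\mathcal G}\,\#\{j:n_j>n\}\big]\le1+\frac{w_0-y_*}{\kappa}+\frac JT\lesssim1+\frac1{\delta\sqrt n}+\frac JT.\tag{7}$$

We next bound the length of a test. On $\mathcal G$, the final upper endpoint of every bisection satisfies $\mathbf E[f\mid s,a]\ge-2\delta$ for all available $a$, with $u=\mathrm{hi}$. Either a probe dismissed every action at that threshold, or it is the initial endpoint, where the inequality follows from $Q^b+Q^0\le2K$.

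At the end of the bisection, $\mathrm{hi}=W^b(s)+\delta$. Thus, after the respective updates,

$$Q^0(s,a)\le W^0(s)+2\delta,\qquad Q^b(s,a)+Q^0(s,a)\le W^b(s)+W^0(s)+5\delta .\tag{8}$$

The second inequality also holds for $b=0$, by the first.

Now suppose that neither (W) nor (D) applies at sample size $n$, whether or not the pair is marked. Then $u-Q^b(s,a)>-2\rho_n$ and $\mathbf E[f\mid s,a]<-\delta+2\rho_n$. So $e=\bar u-Q^0(s,a)$ satisfies $e<4\rho_n-\delta$.

If $b\ne0$, then $e\ge0$ by (8), because objective $0$ is updated first. If $b=0$, then $e>-2\rho_n$. In both cases $\bar u\ge W^0(s)$. We conclude that

$$\delta<6\rho_n,\qquad W^0(s)-Q^0(s,a)<4\rho_n .\tag{9}$$

In particular, on $\mathcal G$ every $n_j$ is at most some $\bar n\lesssim1/\delta^2$, and we may take $\bar n\le T$. Summing over powers of two gives

$$\sum_j\sqrt{n_j}\le J+\sum_{n=1,2,4,\ldots\le\bar n}\sqrt{2n}\ \#\{j:n_j>n\}.$$

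By (7), each of the $O(\log T)$ terms has expectation $\lesssim1/\delta+J$ on $\mathcal G$. ∎

### Proof of Property 3

Call $s$ *unexplored* if $\delta(s)=1$. A selection occurs either at the start of a stage, when all states are unexplored, or after a complete pass. A pass runs backwards through the layers, so at its end (8) holds at every explored state.

Run an optimal policy for the current actions, and stop it on reaching an unexplored state. Let $p(s)$ be the probability that it visits $s$, counting the stopping state. Choose $z$ to maximize $p(z)\delta(z)$, and call this maximum $\sigma$. Put $b=(z,\delta(z))$ and $F=W^b+W^0$.

At every explored state, for every available action,

$$F(s)\ge\mathbf E[2r+F(s')\mid s,a]-5\delta(s)+K\delta(z)\mathbf 1\{s=z\}.$$

Before the layer of $z$, this is (8) for objective $b$. From that layer on, it follows from (8) for objective $0$ and the definition of $W^b$.

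At an unexplored state, nonnegativity of the stored numbers gives

$$F(s)\ge2V^*(s)-2H\delta(s)+K\delta(z)\mathbf 1\{s=z\}.$$

Summing these inequalities along the stopped trajectory yields

$$F(s_1)\ge2v_t+K\sigma-5H\sum_sp(s)\delta(s)\ge2v_t+(K-5HS)\sigma\ge2v_t .$$

Since $W^0(s_1)\le v_t$, we get $W^b(s_1)\ge v_t$. The state selected by the algorithm has at least this value. ∎

### Proof of Theorem 2

**Memory and time.** A stage has at most $S|\mathcal D|$ passes. A pass has at most $S(1+S|\mathcal D|)\log_2(2K/\lambda)$ probes. So a block of $m'\le m$ stages has $J\lesssim m'$ probes.

Each probe adds one archive entry and at most one marked record. Each of these consists of $O(S)$ numbers. All stored values are multiples of $\lambda$, and all values, counters and tolerances take $O(L)$ bits. The memory is thus at most $M_0m$ for some $M_0=(SL)^{O(1)}$.

Only tests of marked pairs can finish without a new sample. The work between episodes is therefore polynomial in $S$, $L$ and $m$.

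**Regret of an episode.** Condition on a history in which no confidence bound or test has failed. If the agent follows $\pi^{(z,\lambda)}$ after a selection with $\delta(z)=\lambda$, then (3) and Property 3 bound the episode's regret by $K\lambda$.

Otherwise, it is sampling some pair $(s,a)$ with accuracy $\delta$, using the policy of $b=(s,2\delta)$. Property 3 gave $W^b(s_1)\ge v_t$ when $\delta(s)$ was last halved. This remains true for the rest of the stage, because $W^b$ only increases.

Let $h$ be the layer of $s$, and let $p$ be the probability of reaching $s$. By (3),

$$v_t\le W^b(s_1)\le\mathbf E\big[r_1+\dots+r_{h-1}+W^0(s_h)\big]+2K\delta p .$$

From layer $h$ on, the agent follows $\pi^0$, except that it plays $a$ at $s$. Applying (3) again, the episode's regret is at most

$$p\,\big(2K\delta+\max\{0,W^0(s)-Q^0(s,a)\}\big).$$

A sample is obtained with probability $p$, so we may charge the quantity in parentheses to that sample.

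The first sample of a record has charge $\lesssim1$. By (9), a sample added to a record of size $n\ge1$ has charge $\lesssim1/\sqrt n$, and is taken only if $n\lesssim1/\lambda^2$.

**Total regret.** A test of an unmarked pair with $n_j$ samples has total charge $\lesssim\sqrt{n_j}$. There are $\lesssim1$ families. By Property 2, these tests cost $\lesssim A(m'+1/\lambda)$ in a block of $m'$ stages.

A marked pair extends a single record, so its total charge in the block is $\lesssim1/\lambda$. The complement of $\mathcal G$ contributes $\lesssim1$ overall. A run of $T'\le T$ episodes with $k'$ stages therefore satisfies

$$\mathrm{Reg}\lesssim\lambda T'+Ak'+\frac{A\lceil k'/m\rceil}{\lambda}.\tag{10}$$

**Batching.** Let the agent refresh its action set only once every $\ell=\lceil\lambda T\rceil$ episodes, starting with the first. It then sees $k'\le\min\{k,1/\lambda\}$ stages. Since $v_t$ is nondecreasing, the delay costs at most

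$$\sum_t\big(v_t-v_{\max\{1,t-\ell+1\}}\big)\le H(\ell-1)\le H\lambda T.$$

Combining this with (10) gives

$$\mathrm{Reg}\lesssim\lambda T+\frac A\lambda+\frac{A\min\{k,1/\lambda\}}{m\lambda}.\tag{11}$$

Take $m=\lfloor M/M_0\rfloor$. Let $\lambda$ be the largest power of two not exceeding $\min\{\frac12,\mathcal R(m)/T\}$. Because $\mathcal R(m)\le2T$, we have $\lambda\ge\mathcal R(m)/(8T)$.

The first two terms of (11) are $O(\mathcal R(m))$. The third is at most both $Ak/(m\lambda)$ and $A/(m\lambda^2)$. One of these is $O(\mathcal R(m))$, according to which branch attains the minimum in $\mathcal R(m)$. Finally, $\mathcal R(m)\lesssim\mathcal R(M)$. ∎

### Proof of Corollary 1

Part 1 combines Theorems 1 and 2.

For part 2, batch the arrivals as above and run a fresh copy of the algorithm in each resulting stage. Summing (10) over the copies gives (11) with $m=1$. This is $\lesssim\mathcal R(1)\lesssim\mathcal R(M_0)$.

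For part 3, suppose that an agent always has regret at most $\Phi\sqrt{AT}$. By Theorem 1, either $M\ge c^2k/\Phi^2$ or $M\ge c^3\sqrt{T/A}/\Phi^3$. Conversely, $M\ge\min\{k,\sqrt{T/A}\}$ gives $\mathcal R(M)\le2\sqrt{AT}$. Lastly, $\min\{k,\sqrt{T/A}\}\le\min\{A,\sqrt{T/A}\}\le T^{1/3}$. ∎

## D: Random Arrivals

*Proof of Theorem 3.* Let $G$ be the number of times that $v_t$ strictly increases.

**The optimal value rarely changes.** Condition on the unordered set of the first $j$ actions, and fix an optimal deterministic policy for it. That policy uses at most $S$ actions. The $j$th arrival is uniform in the set, and it can raise the optimal value only if the policy uses it. Hence

$$\mathbf E\,G\le\sum_{j\le A}S/j\lesssim1 .$$

It now suffices to give one agent with regret $\lesssim(1+G)\sqrt{AT}$ for every fixed order.

**Measurements.** Apply Theorem 2 with $k=1$ and $M=M_0$. It provides an integer $\Lambda\lesssim A$, with $\Lambda\ge\max\{A,H^2L\}$, that has the following property. For a power of two $\eta\le1$ with $n_\eta=\Lambda/\eta^2\le T$, a fresh *run* of $n_\eta$ episodes on a fixed action set has regret at most $\eta n_\eta/2$. If $T<\Lambda$, the theorem is trivial, so assume $T\ge\Lambda$.

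A *measurement* at scale $\eta$ consists of $L$ runs on one fixed action set. Its result is the largest of their average returns.

Let $v$ be the optimal value of that action set. By Markov's inequality, the conditional expected returns of a run average at least $v-\eta$ with probability at least $\frac12$. They never exceed $v$. By Azuma's inequality, the realized average differs from their average by at most $\eta$, except with probability $2e^{-L}$.

There are at most $T$ measurements. So with probability at least $1-1/T$, every completed measurement is within $2\eta$ of the optimal value of its action set. The failure event contributes at most $H$ to the regret.

**The agent.** Let $\eta_0$ be the smallest power of two that is at least $\sqrt{\Lambda/T}$. Use the scales $\eta_i=2^i\eta_0$ for $0\le i\le I$, where $\eta_I=1$.

Time is divided into *epochs*. The $t$th episode of an epoch is assigned to the largest $i\le I$ such that $2^i$ divides $t$. Each scale performs measurements one after another. Its first measurement uses the actions available at the start of the epoch. Each later one uses the actions available when that measurement begins.

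When a result at scale $i$ exceeds that scale's first result by more than $4\eta_i$, the agent erases everything and starts a new epoch. Only $I+1$ runs are active at once, so the memory is $(SL)^{O(1)}$.

**Regret.** With accurate measurements, a restart occurs only after the optimal value has increased. There are thus at most $1+G$ epochs. Consider an epoch of length $\ell$ whose initial optimal value is $v$.

A measurement at scale $i$ spans at most

$$d_i=2^{i+1}Ln_{\eta_i}\lesssim\frac{A}{\eta_0\eta_i}$$

episodes. Once $v_t>v+8\eta_i$, the next non-initial measurement at that scale triggers a restart, and it does so within $3d_i$ episodes. Summing over the scales gives

$$\sum_{t\in\text{epoch}}(v_t-v)\le8\eta_0\ell+\sum_{i<I}48\eta_id_i+3Hd_I\lesssim\eta_0\ell+A/\eta_0 .$$

Every run in the epoch uses an action set with optimal value at least $v$. Conditional on the history at its start, its regret against $v$ is at most $\eta_in_{\eta_i}/2$. This also holds if the run is cut short, because each episode's conditional regret against the run's own optimum is nonnegative.

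Scale $i$ starts at most $1+2^{-i}\ell/n_{\eta_i}$ runs in the epoch. Charging $\eta_in_{\eta_i}/2$ to each run gives a further total of $\lesssim\eta_0\ell+A/\eta_0$.

Summing over the epochs, the regret is

$$\lesssim\eta_0T+(1+G)A/\eta_0\lesssim(1+G)\sqrt{AT}.$$

Averaging over the order completes the proof. ∎
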